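# Strong and total Lagrange duality from a single separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Grad and Wanka characterized strong and total Lagrange duality for feasible convex problems in separated locally convex spaces, with a proper lower semicontinuous objective, a closed geometric constraint and an epi-closed cone constraint. Their main theorem says that the characteristic cone of the constraints is weak\* closed exactly when strong duality holds for all objectives satisfying a closedness condition (CC). We give a simpler proof under the same hypotheses. It separates a polytope from a closed convex set, once, and reads off approximate multipliers from the resulting inequality. It needs no biconjugation, no sum formula for conjugates and no separation in the dual space. We also prove the accompanying characterizations of stable strong, stable total and total duality.

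**Keywords.** Lagrange duality, affine minorants, strict separation, Farkas-Minkowski condition, basic constraint qualification

## 1 Introduction

In [3], Boţ, Grad and Wanka study the convex problem

$$(P)\qquad \inf_{x\in U,\ g(x)\in -C} f(x)$$

together with its Lagrange dual

$$(D)\qquad \sup_{\lambda\in C^*}\ \inf_{x\in U}\,[f(x)+(\lambda g)(x)],$$

under the convexity, closedness and feasibility hypotheses listed in Section 2. We take their Theorem 2 as the main theorem. It identifies the constraint systems for which strong duality holds for every objective satisfying the condition (CC) of [7], and it extends results on Farkas-Minkowski systems from [8]. Theorems 3 and 5 of [3] are its counterparts for total duality, where the primal infimum is attained as well. We prove all three, and also Theorem 1 of [3], which is quoted there from [4].

The difficulty is to show that the affine inequalities obtained from multipliers are dense among those valid on the feasible set. In [3] this comes from the formula

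$$\operatorname{epi}(f_1+f_2)^*=\operatorname{cl}(\operatorname{epi}f_1^*+\operatorname{epi}f_2^*)$$

for proper convex lower semicontinuous functions with intersecting domains (see [6, 7]). The proof of the main theorem uses this formula twice and relies in addition on the theorem from [4].

The shortest earlier route known to us goes through a perturbation function $\Phi$ (see [2, 5]). It applies the Fenchel-Moreau theorem first to $\Phi$ and then, in the weak\* dual, to a marginal function of $\Phi^*$. The second application requires checking that the marginal function is convex and has a proper closed hull. Thus it rests on two separation arguments, one primal and one dual, each of which must handle vertical hyperplanes. The recent treatment of linear constraint maps in [10, Lemmas 5–8] likewise separates in the dual space, distinguishes a vertical and a non-vertical case, and then applies the sum formula twice.

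Our proof removes the dual half of this scheme and the vertical case of the primal half. A weak\* neighbourhood tests only finitely many points. We therefore separate the problem data from the graph of an affine function over a large symmetric polytope containing these points. The hyperplane cannot be vertical, because the centre of the polytope is feasible. Its slope is almost the required one, because the polytope is large. The separation theorem is the only result we quote.

What we offer is this argument. The statements, including the density formula, are known. Duplicating the variable is standard in proofs of Fenchel duality, and reducing a weak\* approximation to finitely many directions is familiar from the weak fuzzy calculus of Ioffe (see [1]). It is also known that duality statements can be translated into identities between epigraphs or subdifferentials without topological hypotheses [9, 11]. We make these translations in terms of affine minorants.

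Section 2 fixes the setting and proves the density lemma. Section 3 deduces the main theorem, Section 4 treats total duality, and Section 5 sums up.

## 2 Preliminaries

Let $X$ and $Y$ be real separated locally convex spaces, whose duals $X^*$ and $Y^*$ carry the weak\* topologies. Let $C\subseteq Y$ be a convex cone containing $0$, and put $C^*=\{\lambda\in Y^*:\langle\lambda,c\rangle\ge0\ \forall c\in C\}$. The following hypotheses, which are those of [3], are in force throughout.

- The set $U\subseteq X$ is closed and convex.
- The map $g:X\to Y\cup\{\infty\}$ is proper, $C$-convex and $C$-epi-closed. Hence $\operatorname{epi}_C g=\{(x,y):x\in\operatorname{dom}g,\ y\in g(x)+C\}$ is convex and closed.
- The feasible set $\mathcal A=\{x\in U:g(x)\in-C\}$ is non-empty.

We call $f:X\to\mathbb R\cup\{+\infty\}$ *admissible* if it is convex and lower semicontinuous and $\mathcal A\cap\operatorname{dom}f\neq\emptyset$.

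We write $\delta_S$ for the indicator function of a set $S$, $h^*(p)=\sup_x[\langle p,x\rangle-h(x)]$ for the conjugate of a function $h$, $\partial h$ for its convex subdifferential, and $\sigma_S=\delta_S^*$. For $\lambda\in C^*$, the function $(\lambda g)$ equals $\langle\lambda,g(\cdot)\rangle$ on $\operatorname{dom}g$ and $+\infty$ elsewhere, also when $\lambda=0$. Set

$$h_\lambda=\delta_U+(\lambda g).$$

Then $h_\lambda\le\delta_{\mathcal A}$, which gives weak duality. *Strong duality* means that $(P)$ and $(D)$ have equal values and that the supremum in $(D)$ is attained. An attained supremum is written as max.

We identify $(p,r)\in X^*\times\mathbb R$ with the continuous affine function $a=\langle p,\cdot\rangle-r$. Since $r=-a(0)$ and $\langle p,x\rangle=a(x)-a(0)$, the topology of $X^*\times\mathbb R$ becomes that of pointwise convergence on $X$. The set $\operatorname{epi}h^*$ becomes

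$$M(h)=\{a\text{ continuous and affine}:a\le h\},$$

which is evidently closed. For admissible $f$ put

$$K_f=\bigcup_{\lambda\in C^*}M(f+h_\lambda).$$

For $f=0$ this is the characteristic cone $K_0$. Adding inequalities gives

$$M(f)+K_0\subseteq K_f\subseteq M(f+\delta_{\mathcal A}),\qquad M(f)+K_0\subseteq M(f)+M(\delta_{\mathcal A})\subseteq M(f+\delta_{\mathcal A}).\tag{1}$$

We use the separation theorem in the following form [12, Theorem 3.4(b)]. *If $S$ and $Q$ are disjoint non-empty convex subsets of a locally convex space, with $S$ closed and $Q$ compact, then $\sup_S\ell<\min_Q\ell$ for some continuous linear functional $\ell$.*

**Lemma 1.** *If $f$ is admissible, then $M(f)+K_0$ is dense in $M(f+\delta_{\mathcal A})$.*

**Proof.** Let $a\in M(f+\delta_{\mathcal A})$. Since $a-\varepsilon\to a$ as $\varepsilon\downarrow0$, we may assume that $a<f$ on $\mathcal A$. Fix $x_0\in\mathcal A\cap\operatorname{dom}f$ and put $\mu=f(x_0)-a(x_0)>0$. Given $x_1,\dots,x_m\in X$ and $n\ge1$, it suffices to find an element of $M(f)+K_0$ that differs from $a$ by at most $\mu/n$ at each $x_i$. Let

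$$F=\{x_0\pm n(x_i-x_0):0\le i\le m\},\qquad E=\operatorname{epi}_Cg\cap(U\times Y).$$

We have $(x,0)\in E$ exactly when $x\in\mathcal A$. As $a<f$ on $\mathcal A$, the closed convex set $\operatorname{epi}f\times E$ does not meet the polytope $\{(x,a(x),x,0):x\in\operatorname{conv}F\}$. Separation gives $p,q\in X^*$, $\beta\in\mathbb R$ and $\lambda\in Y^*$ such that

$$r+s<\langle p+q,x\rangle-\beta a(x)\qquad\forall x\in F,\tag{2}$$

where

$$r=\sup_{(x,t)\in\operatorname{epi}f}[\langle p,x\rangle-\beta t],\qquad s=\sup_{(x,y)\in E}[\langle q,x\rangle-\langle\lambda,y\rangle]$$

are finite. Since $r+s\ge\langle p+q,x_0\rangle-\beta f(x_0)$, inequality (2) at $x_0$ gives $\beta\mu>0$. We may therefore rescale so that $\beta=1$.

Now $\langle p,\cdot\rangle-r\in M(f)$. Since $\{x_0\}\times C\subseteq E$ and $s$ is finite, $\lambda$ is bounded below on the cone $C$, so $\lambda\in C^*$. Taking $y=g(x)$ for $x\in U\cap\operatorname{dom}g$ in the definition of $s$ gives $\langle q,\cdot\rangle-s\in M(h_\lambda)$. The sum $b$ of these two affine functions thus lies in $M(f)+K_0$.

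The affine function $d=b-a$ is positive on $F$ by (2), and $d(x_0)\le\mu$ by (1). From

$$0<d\big(x_0\pm n(x_i-x_0)\big)=d(x_0)\pm n\big(d(x_i)-d(x_0)\big)$$

we get $|d(x_i)-d(x_0)|\le\mu/n$. So $b-d(x_0)$ differs from $a$ by at most $\mu/n$ at each $x_i$. It belongs to $M(f)+K_0$ because $d(x_0)>0$. ∎

## 3 Characterizations of strong Lagrange duality

For admissible $f$, the two closedness conditions of [3] are

$$(C(f,\mathcal A))\qquad \bigcup_{\lambda\in C^*}\operatorname{epi}\big(f+(\lambda g)+\delta_U\big)^*\ \text{ is closed},$$

$$(CC)\qquad \operatorname{epi}f^*+\operatorname{epi}\sigma_{\mathcal A}\ \text{ is closed}.$$

The sets in question are $K_f$ and $M(f)+M(\delta_{\mathcal A})$. By (1) and Lemma 1, both are dense in the closed set $M(f+\delta_{\mathcal A})$. Therefore

$$(C(f,\mathcal A))\iff K_f=M(f+\delta_{\mathcal A}),\tag{3}$$

$$(CC)\iff M(f)+M(\delta_{\mathcal A})=M(f+\delta_{\mathcal A}).\tag{4}$$

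We begin with stable strong duality.

**Theorem 1** ([3, Theorem 1], [4]). *An admissible function $f$ satisfies $(C(f,\mathcal A))$ if and only if, for every $p\in X^*$,*

$$\inf_{x\in\mathcal A}[f(x)+\langle p,x\rangle]=\max_{\lambda\in C^*}\inf_{x\in U}[f(x)+\langle p,x\rangle+(\lambda g)(x)].\tag{5}$$

**Proof.** Let $t\in\mathbb R$. The function $t-\langle p,\cdot\rangle$ lies in $M(f+\delta_{\mathcal A})$ exactly when the left-hand side of (5) is at least $t$. It lies in $K_f$ exactly when the inner infimum on the right is at least $t$ for some $\lambda\in C^*$. So if (5) holds for all $p$, then $K_f=M(f+\delta_{\mathcal A})$.

Conversely, suppose that these sets are equal. If the left-hand side of (5) is finite, take $t$ equal to it and use weak duality. Otherwise it is $-\infty$, and weak duality alone gives (5). The theorem now follows from (3). ∎

The main theorem follows at once.

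**Theorem 2** ([3, Theorem 2]). *The condition $(C(0,\mathcal A))$ holds if and only if every admissible $f$ with the property (CC) satisfies*

$$\inf_{x\in\mathcal A}f(x)=\max_{\lambda\in C^*}\inf_{x\in U}[f(x)+(\lambda g)(x)].\tag{6}$$

**Proof.** Assume $(C(0,\mathcal A))$ and (CC). By (4), by (3) for the zero function, and by (1),

$$M(f+\delta_{\mathcal A})=M(f)+M(\delta_{\mathcal A})=M(f)+K_0\subseteq K_f\subseteq M(f+\delta_{\mathcal A}).$$

Thus $K_f$ is closed, and Theorem 1 with $p=0$ gives (6).

Conversely, every $p\in X^*$ is admissible and satisfies (CC), since $M(p)+M(\delta_{\mathcal A})=p+M(\delta_{\mathcal A})$ is closed. Equality (6) for these objectives is (5) for $f=0$. Theorem 1 then gives $(C(0,\mathcal A))$. ∎

**Remark 1.** The two closure formulas used in the original proof are consequences of Lemma 1. The sum formula for $f+\delta_{\mathcal A}$ is the density statement behind (4). Lemma 1 of [3] is obtained by taking $X$ as the geometric constraint set and $\delta_U$ as the objective.

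## 4 Characterizations of total Lagrange duality

Let $f$ be admissible and $\bar x\in\mathcal A\cap\operatorname{dom}f$. The generalized basic constraint qualification of [3] at $\bar x$ reads

$$(GBCQ(f,\mathcal A))\qquad \partial(f+\delta_{\mathcal A})(\bar x)=\bigcup_{\lambda\in C^*,\ (\lambda g)(\bar x)=0}\partial(f+h_\lambda)(\bar x).$$

It turns out to be the equality in (3), restricted to the minorants that touch at $\bar x$.

**Theorem 3** ([3, Theorem 3]). *For admissible $f$ and $\bar x\in\mathcal A\cap\operatorname{dom}f$, the following are equivalent:*

*(i) $(GBCQ(f,\mathcal A))$ holds at $\bar x$;*

*(ii) every $a\in M(f+\delta_{\mathcal A})$ with $a(\bar x)=f(\bar x)$ belongs to $K_f$;*

*(iii) equality (5) holds for every $p\in X^*$ such that $\bar x$ minimizes $f+\langle p,\cdot\rangle$ over $\mathcal A$.*

**Proof.** The continuous affine functions with value $f(\bar x)$ at $\bar x$ are $a_p=f(\bar x)-\langle p,\cdot-\bar x\rangle$, $p\in X^*$. By definition,

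$$a_p\le f+\delta_{\mathcal A}\iff -p\in\partial(f+\delta_{\mathcal A})(\bar x)\iff \bar x\text{ minimizes }f+\langle p,\cdot\rangle\text{ over }\mathcal A.$$

For $\lambda\in C^*$ we have $h_\lambda(\bar x)\le0$, while $a_p\le f+h_\lambda$ forces $h_\lambda(\bar x)\ge0$. Hence

$$\begin{aligned}a_p\le f+h_\lambda&\iff(\lambda g)(\bar x)=0\ \text{ and }\ -p\in\partial(f+h_\lambda)(\bar x)\\&\iff f(\bar x)+\langle p,\bar x\rangle\le\inf_{x\in U}[f(x)+\langle p,x\rangle+(\lambda g)(x)].\end{aligned}$$

The middle statements of the two chains, together with $K_f\subseteq M(f+\delta_{\mathcal A})$, give (i)⇔(ii). The last statements, together with weak duality, give (ii)⇔(iii). ∎

For the counterpart of Theorem 2, consider the infimal convolution

$$\varphi(q)=(f^*\,\square\,\sigma_{\mathcal A})(q)=\inf_{p\in X^*}[f^*(p)+\sigma_{\mathcal A}(q-p)].$$

The condition (FRC) of [6] requires that $\varphi$ be lower semicontinuous and that the infimum defining $\varphi(0)$ be attained. We write $(FRC_0)$ for the weaker condition in which lower semicontinuity is required only at $0$.

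**Theorem 4** ([3, Theorem 5 and Remark 7]). *For $\bar x\in\mathcal A$, the following are equivalent:*

*(i) $(GBCQ(0,\mathcal A))$ holds at $\bar x$;*

*(ii) equality (6) holds for every admissible $f$ that satisfies $(FRC_0)$ and attains its minimum over $\mathcal A$ at $\bar x$;*

*(iii) the same holds with (FRC) in place of $(FRC_0)$.*

**Proof.** (i)⇒(ii). The constant function $v=f(\bar x)$, which corresponds to the pair $(0,-v)$, lies in $M(f+\delta_{\mathcal A})$. By Lemma 1 and (1), $(0,-v)$ is the limit of a net $(q_j,r_j)$ in $\operatorname{epi}f^*+\operatorname{epi}\sigma_{\mathcal A}$. Since $\varphi(q_j)\le r_j$, lower semicontinuity at $0$ gives $\varphi(0)\le-v$. Attainment then gives $(0,-v)\in\operatorname{epi}f^*+\operatorname{epi}\sigma_{\mathcal A}$, that is,

$$v=a+b\qquad\text{with }a\in M(f),\ b\in M(\delta_{\mathcal A}).\tag{7}$$

Evaluation at $\bar x$ forces $a(\bar x)=f(\bar x)$ and $b(\bar x)=0$. By Theorem 3 for the zero function, $b\le h_\lambda$ for some $\lambda\in C^*$. Thus $v\le f+h_\lambda$, and weak duality gives (6).

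(ii)⇒(iii) is immediate.

(iii)⇒(i). For $f=p\in X^*$ we have $f^*=\delta_{\{p\}}$, so $\varphi=\sigma_{\mathcal A}(\cdot-p)$ and (FRC) holds. Hence statement (iii) of Theorem 3 holds for the zero function. ∎

**Remark 2.** Letting $\bar x$ vary in Theorems 3 and 4 gives the global characterizations in [3, Theorems 4 and 6]. Corollaries 1 and 2 of [3] are Theorems 1 and 3 for $f=0$.

The decomposition (7) also yields the optimality conditions.

**Theorem 5** ([3, Theorem 7 and Remark 13]). *Let $f$ be admissible and satisfy (CC), and let $\bar x\in\mathcal A\cap\operatorname{dom}f$. Assume $(C(0,\mathcal A))$, or only $(GBCQ(0,\mathcal A))$ at $\bar x$. Then $\bar x$ solves $(P)$ if and only if there is $\lambda\in C^*$ with*

$$(\lambda g)(\bar x)=0\qquad\text{and}\qquad 0\in\partial f(\bar x)+\partial h_\lambda(\bar x).$$

**Proof.** If $\bar x$ solves $(P)$, then (4) gives (7) with $v=f(\bar x)$, and again $a(\bar x)=f(\bar x)$ and $b(\bar x)=0$. By (3) or Theorem 3, $b\le h_\lambda$ for some $\lambda\in C^*$, so $h_\lambda(\bar x)=0$. The linear parts of $a$ and $b$ are then subgradients at $\bar x$ of $f$ and $h_\lambda$, respectively, and their sum is $0$.

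Conversely, adding the two subgradient inequalities gives $f(\bar x)\le f+h_\lambda\le f+\delta_{\mathcal A}$. ∎

## 5 Conclusions

Under the hypotheses of [3], the characterizations of strong and total Lagrange duality need only one approximation statement, Lemma 1. That statement follows from separating a polytope from $\operatorname{epi}f\times E$. The same separation produces the multiplier and the error bound $\mu/n$. The remaining steps add affine inequalities, evaluate them at a point, or apply the assumed regularity condition.
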